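\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf Complete Decentralization of LQG Control for the Discrete Wave Equation from One Matrix Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
McCurdy and Jensen proved that, when Sobolev-type weights satisfy a matching condition, the optimal linear quadratic Gaussian (LQG) controller for the periodic discrete wave equation, actuated and measured at every site, has gains with diagonal blocks. A short proof of this theorem is given. One identity for a $2\times2$ block matrix yields the regulator gain when a scalar parameter is positive and the Kalman filter gain when it is negative. No Fourier transform or other diagonalization is used. The proof applies unchanged to any symmetric positive semidefinite stiffness matrix, provided that the same matrix defines the weights and the matching condition holds.
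\end{abstract}

\section{Introduction}
In a spatially distributed system, the optimal input at one site typically depends on the state at all the others. For many spatially invariant plants this dependence decays with distance \cite{bamieh}, and localization of the linear quadratic regulator (LQR) over Sobolev spaces is studied in \cite{jensen}. For special parameters the dependence vanishes altogether. Arbelaiz et al.\ \cite{arbelaiz} found such parameters for the Kalman filter (KF) of the wave equation on the real line. McCurdy and Jensen \cite[Theorem~1]{mj} then showed that, for the discretized wave equation on a circle, both gains of the LQG controller can be completely decentralized at once.

The proof in \cite{mj} applies the discrete Fourier transform and solves two Riccati equations at each frequency. It then observes that, under the matching condition, the resulting nested radicals do not depend on the frequency. A later treatment of the regulator \cite[Section~6.1]{mcj} splits the Riccati equation of a circulant second-order system into two smaller ones, which are again analyzed frequency by frequency.

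We prove the theorem of \cite{mj} in the original coordinates, with one computation for both gains. The only outside result we need is the textbook Riccati description of the LQG controller, which is also the starting point of \cite{mj}. Periodicity plays no role, so the theorem extends to any symmetric positive semidefinite stiffness matrix with correspondingly matched weights.

The ideas behind the computation have a long history. Hanks and Skelton \cite{hanks} obtained closed-form regulators for mechanical systems through the choice of weights. Pates \cite{pates} used the structure of passive reciprocal networks to halve the number of Riccati equations in optimal control problems, and in some cases to solve them explicitly. Our quadratic form, an energy plus a position--velocity cross term, is the classical Lyapunov function for a damped oscillator. The link between the extreme solutions of a Riccati equation and the two directions of time is also classical \cite{willems71}. Our contribution is to observe that this one form, taken with two signs, proves both halves of the theorem.

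Section~\ref{sec:prelim} recalls the Riccati description, and Section~\ref{sec:problem} states the control problem. Section~\ref{sec:gains} presents the identity and reads off the two gains. The theorem and a physical interpretation follow in Section~\ref{sec:locality}. The identity is verified in the Appendix.

\section{Notation and Mathematical Preliminaries}\label{sec:prelim}
Matrices are real, $|\cdot|$ is the Euclidean norm, and a dot denotes a derivative in the time variable $\tau$. The symbols $X\succ0$, $X\succeq0$ and $X\prec0$ mean that $X$ is symmetric and, respectively, positive definite, positive semidefinite and negative definite.

Consider the system
\begin{equation}\label{eq:sys}
\dot{\bm\Phi}=A\bm\Phi+B(\bm\omega+\bm\rho),\qquad \bm\gamma=C\bm\Phi+\bm\eta,
\end{equation}
with control $\bm\omega$, measurement $\bm\gamma$ and running cost $\bm\Phi^TQ\bm\Phi+|\bm\omega|^2$. The signals $\bm\rho$ and $\bm\eta$ are independent Gaussian white noises of intensities $I$ and $W^{-1}$.\footnote{The deterministic estimation problem with cost $\int \bm\eta^TW\bm\eta+|\bm\rho|^2\,d\tau$, also used in \cite{mj}, gives the same filter \cite{willems04}.}

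We use the following standard result \cite[Chapters~3--5]{ks}. If $(A,B)$ is controllable, $(A,C)$ is observable and $Q,W\succ0$, then each of the equations
\begin{align}
A^TP+PA-PBB^TP+Q&=0,\label{eq:care}\\
AS+SA^T-SC^TWCS+BB^T&=0\label{eq:fare}
\end{align}
has exactly one positive definite solution. The LQR gain is $K=B^TP$, the steady-state KF gain is $L=SC^TW$, and the optimal LQG controller is
\begin{equation}\label{eq:lqg}
\dot{\tilde{\bm\Phi}}=(A-LC)\tilde{\bm\Phi}+B\bm\omega+L\bm\gamma,\qquad \bm\omega=-K\tilde{\bm\Phi}.
\end{equation}

Both equations can be written with the single map
\[
\Ric(X):=XBB^TX-A^TX-XA.
\]
Equation \eqref{eq:care} is $\Ric(P)=Q$. Multiplying \eqref{eq:fare} on both sides by $N=-S^{-1}$ gives the equivalent equation $\Ric(N)=C^TWC$. Therefore
\begin{align}
X\succ0,\ \Ric(X)&=Q &&\Rightarrow\ K=B^TX,\label{eq:Ktest}\\
X\prec0,\ \Ric(X)&=C^TWC &&\Rightarrow\ XL=-C^TW.\label{eq:Ltest}
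\end{align}

\section{LQG Control for the Discrete Wave Equation}\label{sec:problem}
We take the nondimensional problem of \cite[Section~V]{mj}. The state $\bm\Phi=(\bm\phi,\dot{\bm\phi})\in\R^{2n}$ lists the displacements and velocities of $n$ sites, and it obeys \eqref{eq:sys} with
\begin{equation}\label{eq:ABC}
A=\begin{bmatrix}0&I\\-M&0\end{bmatrix},\quad
B=\begin{bmatrix}0\\I\end{bmatrix},\quad
C=\begin{bmatrix}\Pi_4I&0\end{bmatrix}.
\end{equation}
On the circle the stiffness matrix is $M=-\mathbb D^2$, where $(\mathbb D^2\bm p)_j=p_{j+1}-2p_j+p_{j-1}$ with indices modulo $n$. This matrix is symmetric, and $\bm p^TM\bm p=\sum_j(p_{j+1}-p_j)^2\ge0$. From now on we assume only that $M\succeq0$.

The inverse intensity of the measurement noise and the regulator cost are
\begin{align}
W&=I+\Pi_1M,\label{eq:W}\\
J&=\int_0^\infty \bm\phi^TW\bm\phi+\Pi_2|\dot{\bm\phi}|^2+\frac{1}{\Pi_3^2}|\bm\omega|^2\,d\tau.\label{eq:cost}
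\end{align}
The four positive parameters are
\begin{equation}\label{eq:Pi}
\begin{aligned}
\Pi_1&=\frac{\alpha^2}{\Delta x^2},&\qquad \Pi_2&=\frac{c^2q_1^2}{q_2^2\Delta x^2},\\
\Pi_3&=\frac{\Delta x^2r}{c^2q_1},& \Pi_4&=\frac{\Delta x^2\sigma_d}{c^2\sigma_m}.
\end{aligned}
\end{equation}
Here $c$ is the wave speed, $\Delta x$ the grid spacing and $\alpha$ the length scale of the Sobolev norm. The constants $q_1,q_2,r$ scale displacement, velocity and control in the dimensional cost, and $\sigma_d,\sigma_m$ scale disturbance and sensor noise. The regulator and the filter of \cite{mj} use the same nondimensional state when $r=\sigma_d$, as will be the case in Theorem~\ref{thm:main}.

Multiplying $J$ by $\Pi_3^2$ does not change its minimizer, and puts it in the form of Section~\ref{sec:prelim}. The right-hand sides of the two Riccati equations are then
\begin{equation}\label{eq:targets}
\begin{aligned}
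Q&=\diag(\Pi_3^2W,\ \Pi_2\Pi_3^2I),\\
C^TWC&=\diag(\Pi_4^2W,\ 0).
\end{aligned}
\end{equation}
The standard result applies, because $Q,W\succ0$ and the matrices
\[
\begin{bmatrix}B&AB\end{bmatrix}=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad
\begin{bmatrix}C\\CA\end{bmatrix}=\Pi_4I
\]
are invertible. As in \cite{mj}, the LQG controller is called \emph{completely decentralized} if the two $n\times n$ blocks of $K$ and the two $n\times n$ blocks of $L$ are all diagonal.

\section{Both Gains from One Identity}\label{sec:gains}
By \eqref{eq:Ktest}, the regulator gain is the last block row of the Riccati solution. We therefore try a symmetric matrix whose last block row is $\begin{bmatrix}aI&bI\end{bmatrix}$. Its one remaining block is fixed by asking that its image under $\Ric$ be block diagonal, as in \eqref{eq:targets}.

\begin{lemma}\label{lem:id}
Let $M\succeq0$, $a>0$ and $b\in\R$, and put
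\[
X_b=\begin{bmatrix}b(M+aI)&aI\\aI&bI\end{bmatrix}.
\]
Then
\begin{equation}\label{eq:id}
\Ric(X_b)=\diag\big(a^2I+2aM,\ (b^2-2a)I\big).
\end{equation}
If $b^2>a$, then $X_b\succ0$ for $b>0$ and $X_b\prec0$ for $b<0$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

When $\Pi_1=2/a$, the first block in \eqref{eq:id} is exactly $a^2W$. Only the scalar $b$ is left to choose.

\subsection{Linear Quadratic Regulator}
\begin{lemma}\label{lem:K}
If $M\succeq0$ and $\Pi_1=2/\Pi_3$, the LQR gain is
\begin{equation}\label{eq:K}
K=\begin{bmatrix}\Pi_3I&\sqrt{2\Pi_3+\Pi_2\Pi_3^2}\,I\end{bmatrix}.
\end{equation}
\end{lemma}
\begin{proof}
Take $a=\Pi_3$ and $b=\sqrt{2a+\Pi_2a^2}$. Lemma~\ref{lem:id} gives $X_b\succ0$ and $\Ric(X_b)=Q$. By \eqref{eq:Ktest}, $K=B^TX_b=\begin{bmatrix}aI&bI\end{bmatrix}$.
\end{proof}

\subsection{Estimation via Kalman Filter}
\begin{lemma}\label{lem:L}
If $M\succeq0$ and $\Pi_1=2/\Pi_4$, the KF gain is
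\begin{equation}\label{eq:L}
L=\begin{bmatrix}\sqrt{2/\Pi_4}\,I\\ I\end{bmatrix}.
\end{equation}
\end{lemma}
\begin{proof}
Take $a=\Pi_4$ and $b=-\sqrt{2a}$. Lemma~\ref{lem:id} gives $X_b\prec0$ and $\Ric(X_b)=C^TWC$. Moreover,
\[
X_b\begin{bmatrix}\sqrt{2/a}\,I\\ I\end{bmatrix}
=\begin{bmatrix}-2(M+aI)+aI\\0\end{bmatrix}=-C^TW.
\]
Since $X_b$ is invertible, \eqref{eq:Ltest} gives \eqref{eq:L}.
\end{proof}

\section{LQG Locality Analysis}\label{sec:locality}
We can now state the main result. Its case $M=-\mathbb D^2$ is \cite[Theorem~1]{mj}, with the same gains.

\begin{theorem}\label{thm:main}
Let $M$ be any symmetric positive semidefinite matrix. If $q_1=\sigma_m$, $r=\sigma_d$ and $\Pi_1=2/\Pi_4$, then the optimal LQG controller for \eqref{eq:ABC}--\eqref{eq:Pi} is completely decentralized. Its gains are \eqref{eq:K} and \eqref{eq:L}.
\end{theorem}
\begin{proof}
By \eqref{eq:Pi}, $\Pi_3=\Pi_4$, so Lemmas~\ref{lem:K} and~\ref{lem:L} both apply. Every block of \eqref{eq:K} and \eqref{eq:L} is a multiple of $I$.
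\end{proof}

The gains do not depend on $M$. The same gains are thus optimal for a chain with fixed or free ends, for a grid in any dimension, and for unit masses joined by unequal springs along any graph, as long as $W=I+\Pi_1M$ is formed from the stiffness matrix in question. (For the regulator with Dirichlet boundary conditions, \cite{mcj} points to a different route, through spatially invariant embeddings.) As in \cite{mj}, decentralization refers to the gains: the estimator \eqref{eq:lqg} still couples neighboring sites through $A$.

The identity \eqref{eq:id} has a mechanical meaning. Let $E=\frac12(|\dot{\bm\phi}|^2+\bm\phi^TM\bm\phi)$. Along $\ddot{\bm\phi}=-M\bm\phi+\bm\omega$, the energy and virial balances are
\[
\dot E=\dot{\bm\phi}^T\bm\omega,\qquad
\tfrac{d}{d\tau}(\bm\phi^T\dot{\bm\phi})=|\dot{\bm\phi}|^2-\bm\phi^TM\bm\phi+\bm\phi^T\bm\omega.
\]
The quadratic form of $X_b$ is $V=2bE+2a\bm\phi^T\dot{\bm\phi}+ab|\bm\phi|^2$, so these balances give
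\begin{multline*}
|\bm\omega+a\bm\phi+b\dot{\bm\phi}|^2-\dot V\\
=\bm\phi^T(a^2I+2aM)\bm\phi+(b^2-2a)|\dot{\bm\phi}|^2+|\bm\omega|^2.
\end{multline*}
With $a,b$ as in Lemma~\ref{lem:K}, the right-hand side is the rescaled running cost. Up to a total derivative, that cost measures how far the control is from the force of a local spring $a$ and damper $b$. The factor $2$ in the matching condition comes from the cross term $2a\bm\phi^T\bm\omega$, through which the virial balance brings in the potential energy.

\section{Conclusion}
Under the matching condition, the regulator's Riccati solution and the negative inverse of the filter's error covariance are two members of one explicit family $X_b$. This proves the decentralization theorem of \cite{mj} and shows that it does not rely on spatial invariance. We have not treated unmatched parameters, for which \cite{mj} gives frequency-domain formulas on the circle. Since our argument does not diagonalize the plant, it may also be useful for wave equations on general domains, where the domains of the unbounded operators would need separate care.

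\section*{Appendix: Proof of Lemma~\ref{lem:id}}
\begin{proof}
Block multiplication gives
\[
X_bB=\begin{bmatrix}aI\\bI\end{bmatrix},\qquad
X_bA=\begin{bmatrix}-aM&b(M+aI)\\-bM&aI\end{bmatrix}.
\]
Since $M$ and $X_b$ are symmetric,
\[
\Ric(X_b)=\begin{bmatrix}a^2I&abI\\abI&b^2I\end{bmatrix}
-\begin{bmatrix}-2aM&abI\\abI&2aI\end{bmatrix},
\]
which is \eqref{eq:id}. For $\bm x=(\bm p,\bm v)\in\R^{2n}$,
\[
b\,\bm x^TX_b\bm x=|a\bm p+b\bm v|^2+b^2\bm p^TM\bm p+a(b^2-a)|\bm p|^2.
\]
If $b^2>a$, this is positive for every $\bm x\ne0$, so $X_b$ is definite with the sign of $b$.
\end{proof}

\end{document}
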